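# Asymptotic Miss Ratio of Sampled Eviction with Consistent Hashing on Arbitrary Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is commonly assumed that a hashed cluster of caches misses like one large cache, and that each server is a scale model of that cache. We prove both statements on every request trace, for every policy that evicts the lowest-ranked of $d$ randomly sampled items. Here $d$ is fixed, items have unit size, and hashing is fully random. The ranking may change arbitrarily over time but may not depend on the cache's own decisions. Suppose that each server has at least $b$ slots, hashing is proportional to capacity, and the trace is at least as long as the total capacity. Then the miss ratios of the cluster and of the pooled cache differ by $O(b^{-1/(6d+6)})$ in mean, uniformly in the trace length and the number of servers. A deterministic recursion predicts both. The equivalence fails for FIFO and CLOCK. On explicit traces, every single cache within a constant-factor range of sizes has miss ratio $4/7$, while the cluster's expected miss ratio tends to $9/14$. For these two policies, estimating the miss ratio in one pass requires memory linear in the cache size.

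## I. Introduction

Large key-value caches are built by hashing items to servers that evict independently of each other. Capacity planning treats such a cluster as one cache. The same belief is also used in the opposite direction: miniature simulation [3], [4] predicts a large cache by running a small one on a hashed sample of the items. It is proposed as a method for arbitrary eviction policies, on the strength of experiments.

Ji, Quan and Tan [1] proved an equivalence of this kind for least-recently-used (LRU) eviction, independent Zipf requests and a fixed number of servers. Their theorem raises a basic question. *For which eviction policies does hashing pool the servers, whatever the workload?*

For LRU, a miss is decided by the number of distinct items since the previous request, and hashing simply thins this number. For most other policies, a miss depends on earlier evictions, which depend on earlier misses. Small sampling errors can then accumulate or be amplified over a long trace. We show that this never happens for a large class of randomized policies, and that it does happen for FIFO and CLOCK.

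### A. Background

*1) Consistent hashing.* Items and servers are placed on a ring, and each item belongs to the next server along the ring [2]. Once the servers are placed, each one owns a fixed share of the hash range.

*2) Sampled eviction.* Keeping all items sorted is expensive, so many caches inspect a few random items and evict the worst [5]. One sample gives RANDOM eviction. Ranking by last request gives sampled LRU, the basic form of the policy in Redis [6]. Other systems rank by time-varying or learned scores [7], [8].

### B. Contributions of this paper

(I) For sampled eviction with a ranking that does not depend on the cache's decisions, each large server reproduces the miss count of a single cache, on every trace (Theorem 1). Hence a cluster hashed in proportion to capacity acts as one cache of the total size. The virtual cache size of [1] also extends, in mean, to every workload with a power-law miss curve (Theorem 2).

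(II) For the same policies, a deterministic recursion predicts the miss count without any stochastic model of the requests (Theorem 3).

(III) Hashing does not pool FIFO or CLOCK caches on all traces, and no small-memory one-pass method can replace miniature simulation for them (Theorem 4). Neither of the two conditions on the policy in (I) can be dropped (Theorem 5).

### C. Related work

The binomial formula for the expected misses of hashed LRU goes back to Smith [9]. The closest worst-case result is by Bender et al. [10]. They show that a hashed cache with superlogarithmic servers is no worse than a slightly smaller single cache on traces of polynomial length. This holds for policies with a containment property called stability, such as LRU and LFU. They note that FIFO and CLOCK are not stable, which does not decide whether their miss ratios are preserved. Our bounds are two-sided, apply to each server, and do not require the server size to grow with the cluster or the trace.

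Yang et al. [6] model sampled LRU as a probabilistic stack algorithm and evaluate the model experimentally. Berg and Hagersten [11] give a heuristic equation for RANDOM. Allmeier and Gast [12] prove finite-horizon mean-field bounds for Markovian systems, including random replacement. Drudi et al. [13] estimate LRU hit curves in small space. Reineke and Salinger [14] show that one extra request can multiply the misses of FIFO at a given cache size. Our FIFO construction works for a whole range of sizes at once.

Our proofs use phases as in [15] and a coupling related to the analysis of RANDOM in [14]. The main difficulty is that a server's miss times depend on the hash function. We handle this with a counting argument inspired by sample compression [16].

## II. Model description

Fix an arbitrary trace $R_1,\dots,R_T$ containing $n$ distinct items of unit size. A random workload is handled by conditioning on it. The cluster has $N$ servers, and server $m$ has $b_m$ slots. All caches start empty and load the requested item on each miss.

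**Assumption 1 (hashing).** Each item is assigned to server $m$ with probability $\mu_m>0$, independently of the other items and of the trace.

**Assumption 2 (eviction).** An integer $d\ge1$ and total orders $\prec_1,\dots,\prec_T$ on the items are fixed together with the trace. On a miss at time $t$, a full cache draws $d$ of its items uniformly with replacement and evicts the lowest under $\prec_t$. Cache sizes are at least $d$.

The orders may rank by recency, by frequency over the whole history, by the output of a fixed predictor, or even by future requests. Counters that are reset on eviction, models trained on the cache's own hits, and candidate pools kept between evictions are not covered.

Consider a server with share $\mu$ and size $b$. Let $S$ be its random set of items, let $M(\mu,b)$ be its number of misses, and put
$$k=b/\mu .$$
Thus $M(1,K)$ is the miss count of a single cache of size $K$. The cluster's miss count is $M_{\mathcal C}$. Let $\mathrm{OPT}(y)$ be the fewest misses achievable on the trace by an offline cache of size $\lceil y\rceil$.

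## III. Main results

We first compare a server with a single cache and deduce the behavior of the cluster. We then give the deterministic approximation on which the proofs rest.

### A. Miss ratio under random hashing

Fix $\varepsilon\in(0,1/2]$. Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $\varepsilon$. Define
$$\Delta(k,b)=b^{-1/(6d+6)}\big(k+\mathrm{OPT}((1-\varepsilon)k)\big)+e^{-cb}\,T .$$

**Theorem 1.** *Under Assumptions 1 and 2, for every trace, every ranking, every $\mu\in(0,1]$ and every $b\ge d$,*
$$\mathbb E\left|\frac{M(\mu,b)}{\mu}-\mathbb E\,M(1,\lfloor k\rfloor)\right|\le C\,\Delta(k,b).\tag{1}$$

*Proof.* See Section VI-B.

The absolute value is inside the expectation, so the bound describes a typical hash function. It holds even when a few popular items make the server's request load far from $\mu T$. The main error term scales with an optimal miss count, so the bound remains informative for small miss ratios. Some term linear in $T$ is unavoidable: for small $\mu$, a loop over $k/2$ items overflows the server with positive probability.

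**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) Let $K=\sum_m b_m$, $\mu_m=b_m/K$ and $b=\min_m b_m$. Then $\mathbb E|M_{\mathcal C}-\mathbb E M(1,K)|\le C\Delta(K,b)$. In particular, for every $N$ and every trace with $T\ge K$,*
$$\mathbb E\left|\frac{M_{\mathcal C}}T-\frac{\mathbb E M(1,K)}T\right|\le C\,b^{-1/(6d+6)}.\tag{2}$$

*(b) Consider an infinite trace for which $p(K)=\lim_{T\to\infty}\mathbb E M(1,K)/T$ exists and $p(K)\sim aK^{1-\alpha}$, with $a>0$ and $\alpha>1$. For arbitrary fixed shares $\mu_m$, as $\min_m b_m\to\infty$,*
$$\limsup_{T\to\infty}\ \mathbb E\left|\frac{M_{\mathcal C}/T}{a\bar K^{1-\alpha}}-1\right|\to0,\qquad \bar K=\Big(\sum_m\mu_m^\alpha b_m^{1-\alpha}\Big)^{-1/(\alpha-1)}.$$

*Proof.* See Section VI-B.

The size $\bar K$ is the one found in [1]. It therefore requires neither independent requests nor exact LRU. For completeness, we also record the much easier statement for exact LRU, which builds on the thinning argument of [9], [10].

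**Proposition 1.** *For exact LRU under Assumption 1, let $K_\pm=\lceil(1\pm\varepsilon/2)k\rceil$. The mean distance from $M(\mu,b)/\mu$ to the interval $[M(1,K_+),M(1,K_-)]$ is at most*
$$Cb^{-1/2}\big(k+\mathrm{OPT}((1-\varepsilon)k)\big)+Ce^{-cb}T .$$
*Consequently, Theorem 2(b) also holds for exact LRU.*

### B. Fluid approximation with consistent hashing

Number the items $1,\dots,n$ in order of first appearance. Add a symbol $0$ for empty slots, ranked above every item. For a probability vector $\nu$, let $e_t(\nu)$ be the law of the $\prec_t$-lowest of $d$ independent draws from $\nu$. Start from
$$x_i(0)=\min\{1,(k-i+1)^+\}\ \ (i\ge1),\qquad x_0(0)=(k-n)^+ .$$
With $\mathbf 1_j$ denoting the $j$th unit vector, iterate
$$\lambda_t=1-x_{R_t}(t-1),\qquad x(t)=x(t-1)+\lambda_t\Big(\mathbf 1_{R_t}-e_t\big(x(t-1)/k\big)\Big).\tag{3}$$
Since $e_t(\nu)\le d\nu$ coordinatewise and $k\ge d$, the trajectory stays in
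$$\mathcal X=\Big\{x\ge0:\ \sum_i x_i=k,\ x_i\le1\text{ for }i\ge1\Big\}.$$
The predicted miss count is $\Phi(k)=\min(k,n)+\sum_t\lambda_t$.

**Theorem 3.** *Under the assumptions of Theorem 1,*
$$\mathbb E\big|M(\mu,b)/\mu-\Phi(k)\big|\le C\,\Delta(k,b).\tag{4}$$

*Proof.* See Section VI-A.

The recursion depends on $\mu$ and $b$ only through $k=b/\mu$, which is why hashing pools the servers.

## IV. Counterexamples

FIFO evicts the item that was inserted first. CLOCK keeps a queue with one bit per item, set on insertion and on each hit. To evict, it clears the bit of the head and moves that item to the tail, repeating until the head's bit is already clear. It then removes the head. In this section the cluster has $N\ge2$ equal servers of size $b$, each with share $1/N$.

Let $\mathsf A,\mathsf B,\mathsf X$ be disjoint lists of $u$ items each, and let a bar denote reversal. Put
$$\sigma=\mathsf A\,\mathsf B\,\bar{\mathsf B}\,\bar{\mathsf A}\,\mathsf X\,\mathsf A\,\mathsf X .$$

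**Theorem 4.** *The following hold for FIFO and for CLOCK, where $Nb=7u/4$.*

*(a) On $\sigma$, a single cache of any size in $[3u/2,2u]$ has miss ratio exactly $4/7$. The cluster's expected miss ratio tends to $9/14$ as $b\to\infty$, uniformly in $N$.*

*(b) There are arbitrarily long traces on which the cluster's expected miss ratio exceeds that of every such single cache by at least $1/44-o(1)$, as $b\to\infty$.*

*(c) Suppose that on every trace a one-pass algorithm returns, with probability at least $2/3$, a number within $1/26$ of the miss ratio at some size in $[3u/2,2u]$. Then it uses $\Omega(u)$ bits of memory.*

*Proof.* See Section VI-C.

FIFO and RANDOM have the same stationary miss ratio under independent requests [17], so that model cannot reveal this difference between them.

FIFO departs from Assumption 2 in two ways: it evicts an exact minimum, and it ranks by insertion time. Either departure alone can destroy (2).

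**Theorem 5.** *Let $K=Nb$.*

*(a) Suppose that the orders are fixed in advance, but the lowest item in the entire cache is evicted. For even $K$, there are an infinite trace and orders for which the long-run miss ratio is at most $2/K$ for the single cache and at least $1-2/b$ for the cluster.*

*(b) Suppose that $d=30$ items are sampled, but the ranking may depend on insertion times. For every $b$, there are $N$, a ranking rule and a trace with $T\ge K$ for which the expected miss ratios of the cluster and the single cache differ by at least $0.04$.*

*Proof.* See Section VI-D.

## V. Conclusion

For sampled eviction with rankings independent of the cache's decisions, large hashed servers behave like slices of one cache on every trace. This justifies both the virtual-cache abstraction and miniature simulation for these policies. For FIFO and CLOCK, any such justification must use properties of the workload. Our exponent $1/(6d+6)$ has not been optimized and is too small to size practical servers. The best rate and the case of unequal item sizes remain open.

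## VI. Proofs

### A. Proof of Theorem 3

Lemmas 1–3 show that the server and the recursion forget their initial states, so a long trace can be cut into short segments. On one segment, Lemma 4 shows that the server's state is concentrated at each fixed time. Lemma 5 transfers this to the random times of its misses. Lemma 6 concludes that the mean state nearly satisfies (3).

The left side of (4) is at most $3T$, so we may assume that $b$ is large. The constants $c,C$ may change from line to line. Set
$$\rho=(\varepsilon/4)^d,\qquad L=\lfloor b^{1/6}\rfloor,\qquad \delta=L^{-1/(d+1)},\qquad \ell=\lceil\rho^{-1}\ln b\rceil ,$$
and note that $\delta^{-d}=\delta L$.

Cut the trace greedily into $P$ *phases*, each a maximal interval with at most $h=\lfloor(1-\varepsilon/2)k\rfloor$ distinct items. Write $W$ for the item set of the phase under consideration. Every phase except the last forces at least $\varepsilon k/4$ misses in any cache of size $\lceil(1-\varepsilon)k\rceil$. Hence
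$$kP\le C\big(k+\mathrm{OPT}((1-\varepsilon)k)\big).\tag{5}$$

A *segment* consists of $q\le L$ consecutive phases, with $T'$ requests in total. Call $S$ *good* for the segment if $|S\cap W|\le(1-\varepsilon/4)b$ in each of its phases, and denote this event by $\mathcal G$. Chernoff's bound and a union bound give $\mathbb P[\mathcal G^c]\le e^{-cb}$, also conditionally on any one item belonging to $S$. Therefore
$$\mathbb E\Big[1_{\mathcal G^c}\sum_{t\in\text{segment}}1\{R_t\in S\}\Big]\le\mu T'e^{-cb}.\tag{6}$$

We will compare two caches, either both discrete or both fluid. In the next lemma, $D_t$ is their distance and $a_t$ is their disagreement on $W$. The quantity $\kappa_t$ is the larger of their two miss amounts, and $o_t$ is the difference between those amounts.

**Lemma 1.** *Consider $q$ phases and a filtration $(\mathcal F_t)$. Let $D_t\in[0,K]$ be adapted, and let $0\le o_t\le\kappa_t$ and $\phi_t\ge0$ be bounded and $\mathcal F_{t-1}$-measurable. Suppose that each phase has an adapted sequence $0\le a_t\le2D_t$ such that, for $t$ in that phase,*
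$$\mathbb E[D_t-D_{t-1}\mid\mathcal F_{t-1}]\le-\kappa_t(D_{t-1}/K)^d+\phi_t,\tag{7}$$
$$\mathbb E[a_t-a_{t-1}\mid\mathcal F_{t-1}]\le-\rho\,o_t+2d\kappa_tD_{t-1}/K+\phi_t.\tag{8}$$
*Then*
$$\mathbb E\sum_t o_t\le C\,\mathbb E\Big[\delta Kq+\delta\sum_t\kappa_t+\delta L\Big(D_0+\sum_t\phi_t\Big)\Big].$$

*Proof.* Let $G=\mathbb E\sum_t\kappa_t1\{D_{t-1}>\delta K\}$. Summing (7) gives $G\le\delta^{-d}\,\mathbb E[D_0+\sum_t\phi_t]$.

In each phase, let $\tau$ be the first $t$ with $D_{t-1}\le\delta K$, or $\infty$ if there is none. Over all phases, the times before $\tau$ contribute at most $G$ to $\mathbb E\sum o_t$.

The event $\{\tau\le t\}$ lies in $\mathcal F_{t-1}$, so we may sum (8) from $\tau$ to the end of the phase. Use $a_{\tau-1}\le2\delta K$ and $D/K\le\delta+1\{D>\delta K\}$. The remaining times then contribute at most
$$\rho^{-1}\Big(2\delta Kq+2d\delta\,\mathbb E\sum\kappa_t+2dG+\mathbb E\sum\phi_t\Big).\qquad\blacksquare$$

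A *state* of the server is any set of $b$ items or blanks, not necessarily contained in $S$. Blanks are distinct, are never requested, and rank highest. An *exchange* replaces one element of a state by another.

**Lemma 2.** *Fix a segment and a good $S$. Start the server from any state at any time, and let $V$ count its misses in the rest of the segment.*

*(a) We have $\mathbb EV\le bq/\rho$, $\mathbb EV^2\le Cb^2q^2$ and $\mathbb P[V>2bq/\rho]\le e^{-cb}$.*

*(b) Two copies $A_t,A'_t$ started from any two states can be coupled so that $D_t=|A_t\setminus A'_t|$ never increases and $\mathbb E|V-V'|\le C\delta bL$. If the states differ by one exchange, then $\mathbb E|V-V'|\le Cq$.*

*Proof.* (a) At least $\varepsilon b/4$ slots hold elements outside $S\cap W$. Each miss therefore evicts such an element with conditional probability at least $\rho$. No such element enters during the phase, so this happens fewer than $b$ times per phase. Thus $V$ is stochastically dominated by the number of Bernoulli$(\rho)$ trials needed for $bq$ successes.

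(b) Before each request, place the common elements in the same slots of both copies, and let both sample the same $d$ slots. Let $\kappa_t$ indicate that at least one copy misses and $o_t$ that exactly one does. Put $a_t=|(A_t\triangle A'_t)\cap S\cap W|$.

Suppose that exactly one copy misses. The requested item becomes common, so $D$ cannot increase. It decreases if every sampled slot is non-common, which has probability $(D/b)^d$. Also, $a$ cannot increase. It decreases if the victim is outside $S\cap W$, which has probability at least $\rho$.

Suppose that both copies miss. If both victims are common, they coincide, since each is the lowest of the sampled common elements. Hence $D$ cannot increase, and again it decreases if every sampled slot is non-common. The value $a$ grows by at most one, and only if some sampled slot is non-common. This has probability at most $dD/b$.

So (7) and (8) hold with $K=b$ and $\phi_t=0$. Lemma 1 and part (a) give the first bound. If $D\le1$, summing (8) over each phase gives $\rho\,\mathbb E\sum o_t\le2q+(2d/b)\,\mathbb E\sum\kappa_t\le Cq$. $\blacksquare$

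**Lemma 3.** *Over any number $q$ of consecutive phases, let $x(t)\in\mathcal X$ follow (3). Let $y(t)\in\mathcal X$ follow (3) with an error vector $\xi_t$ added at step $t$. Put $\Xi=\sum_t\|\xi_t\|_1$ and $D_t=\frac12\|x(t)-y(t)\|_1$. Then $\rho\sum_t\lambda_t(y)\le kq+\Xi$, and*
$$\sum_t|\lambda_t(x)-\lambda_t(y)|\le C\delta\big(kq+L(D_0+\Xi+q)\big).$$

*Proof.* Every $z\in\mathcal X$ has mass at least $\varepsilon k/2$ outside $W$, so $e_t(z/k)$ gives $W^c$ probability at least $\rho$. At step $t$, the mass of $y$ outside $W$ therefore falls by at least $\rho\lambda_t(y)-\|\xi_t\|_1$. This proves the first claim, which also applies to $x$ with $\Xi=0$.

Consider one error-free step with request $j$. Name the two vectors $z,z'$ so that their miss amounts satisfy $\lambda\ge\lambda'$, and let $e,e'$ be their eviction laws. Set $\kappa=\lambda$, $o=\lambda-\lambda'$ and $a=\sum_{i\in W}|z_i-z'_i|$.

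To check (7), let $w=\min(z,z')$, which has mass $k-D$. Make $d$ draws, each equal to $i$ with probability $w_i/k$ and void otherwise. Let $\bar e_i$ be the probability that the lowest non-void draw is $i$. Then $\sum_i\bar e_i=1-(D/k)^d$. Filling in the void draws according to $z-w$ shows that $e\le\bar e+d(z-w)/k$. Since $\lambda d\le k$,
$$z-\lambda e\ge w-\lambda\bar e,\qquad\text{and likewise}\qquad z'-\lambda'e'\ge z'-\lambda e'\ge w-\lambda\bar e .$$
Both updated vectors therefore dominate $\tilde w=w+\lambda(\mathbf 1_j-\bar e)$, except possibly in coordinate $j$ of the second. That coordinate is at least $1-\lambda d/k$, while $\tilde w_j\le1$. The new overlap is thus at least $k-D+\lambda(D/k)^d-\lambda d/k$.

To check (8), note that $z_j-z'_j=-o$, and that the updated difference is
$$(z-z'+o\mathbf 1_j)-\lambda'(e-e')-o\,e .$$
We have $\|e-e'\|_1\le2dD/k$ and $e(W)\le1-\rho$. So the new value of $a$ is at most $a-o+2d\kappa D/k+(1-\rho)o$.

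After adding the error, (7) and (8) hold with $K=k$ and $\phi_t=\|\xi_t\|_1+d\kappa_t/k$. The first claim gives $\sum\kappa_t\le C(kq+\Xi)$ and $\sum\phi_t\le C(\Xi+q)$. Apply Lemma 1. $\blacksquare$

It is convenient to *preload* the server with the first $b$ items of $S$ in order of appearance, padded with blanks if necessary. The preloaded server does not miss until the $(b+1)$st item of $S$ appears. At that moment its state equals that of the server started empty. Its miss count $V$ therefore satisfies
$$M(\mu,b)=\min(b,|S|)+V.\tag{9}$$

In Lemmas 4–6 we treat one segment as a trace of its own, with $n\le kq$ items. We keep the same phases and orders, and preload the server for this segment. Let $B(t)$ be the indicator vector of its state, with $B_0(t)$ the number of blanks. Let $I_t$ indicate a miss at time $t$, so that $V=\sum_tI_t$.

We use Freedman's inequality [18]. If a martingale has increments bounded in absolute value by $\Lambda$ and total conditional variance at most $v$, then its final displacement exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2v+2\Lambda y/3))$.

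**Lemma 4.** *Let $X=\langle s,B(t)\rangle$ for fixed $t$ and fixed $s$ with $\|s\|_\infty\le1$, and let $\Gamma=2$. Alternatively, let $X=V$ and $\Gamma=Cq$. For every set $J$ of at most $\ell$ items,*
$$\mathbb P\Big[\mathcal G,\ \big|X-\mathbb E[X1_{\mathcal G}]\big|>\Gamma b/L\ \Big|\ J\subseteq S\Big]\le e^{-cb^{1/6}}.$$

*Proof.* For good $S$, let $f(S)=\mathbb E[X\mid S]$. Let $v^S_r(A)$ be the expected value of $X$ when the server continues from state $A$ at time $r$. For $X=V$, count only the later misses. By Lemma 2(b), one exchange in $A$ changes $v_r^S(A)$ by at most $\Gamma$.

*Randomness of the evictions.* Given a good $S$, the Doob martingale of $X$ moves only at misses. Each move is at most $\Gamma$, because the possible next states differ by one exchange. Apply Freedman's inequality up to miss number $\lceil2bq/\rho\rceil$, and use Lemma 2(a). This gives
$$\mathbb P\big[|X-f(S)|>\Gamma b/(2L)\mid S\big]\le2e^{-cb/L^3}+e^{-cb}.\tag{10}$$

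*Influence of one item.* Let $z\notin S$ and suppose that $S'=S\cup\{z\}$ is good. The two preloaded states differ by at most one exchange. Run the server on $S'$ and evaluate $v_r^S$ along its path, adding the misses so far if $X=V$. This process ends at $X$. It has zero drift except at misses on $z$, where it changes by at most $\Gamma+1$.

Every miss on $z$ after the first follows an eviction of $z$, and each miss evicts $z$ with probability at most $d/b$. The expected number of misses on $z$ is thus at most $1+dq/\rho$. It follows that
$$|f(S')-f(S)|\le\Lambda:=C\Gamma L .$$

*Randomness of the hash function.* Subsets of good sets are good. Passing through intersections shows that $f$ is $\Lambda$-Lipschitz on good sets in Hamming distance. Extend it to all sets by $\min_{S'\text{ good}}\{f(S')+\Lambda|S\triangle S'|\}$, truncated to $[-bq/\rho,bq/\rho]$. The extension is also $\Lambda$-Lipschitz.

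Reveal the $n$ memberships one at a time. The resulting martingale has increments at most $\Lambda$ and total conditional variance at most $n\mu\Lambda^2\le bL\Lambda^2$. Hence
$$\mathbb P\big[|f(S)-\mathbb Ef|>\Gamma b/(4L)\big]\le2e^{-cb/L^5}.\tag{11}$$
Conditioning on $J\subseteq S$ amounts to replacing $S$ by $S\cup J$, which moves $f$ by at most $\ell\Lambda=o(\Gamma b/L)$. Finally, $|\mathbb Ef-\mathbb E[X1_{\mathcal G}]|\le(bq/\rho)\,\mathbb P[\mathcal G^c]\le1$. Combine these facts with (10) and (11). $\blacksquare$

A union bound over all times is not available, since a segment may be arbitrarily long. Instead, we show that nearly every miss time is determined by a short list of the server's own items.

**Lemma 5.** *Suppose that events $Z_t$ satisfy $\mathbb P[\mathcal G\cap Z_t\mid J\subseteq S]\le e^{-cb^{1/6}}$ for every $t$ and every $J$ with $|J|\le\ell$. Then $\mathbb E\sum_tI_t1_{\mathcal G\cap Z_t}\le Cq$.*

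*Proof.* Work within one phase. The *parent* of a miss on $j$ is the most recent miss in this phase that evicted $j$. A miss without a parent has depth one, and a child has depth one more than its parent.

A miss of depth one is the first request for its item in the phase, so on $\mathcal G$ there are at most $b$ of them. A miss has at most one child, which occurs at the next request for its victim. It has a child only if the victim lies in $S\cap W$. On $\mathcal G$ this has conditional probability at most $1-\rho$. The expected number of misses of depth greater than $\ell$ on $\mathcal G$ is therefore at most $b(1-\rho)^\ell/\rho\le1/\rho$.

Now take a miss of depth $l\le\ell$, and let $j_1,\dots,j_l\in S\cap W$ be the items requested along its chain. Its time can be read from the trace alone: find the first request for $j_1$ in the phase, then the next request for $j_2$, and so on. Call this time $t(j_1,\dots,j_l)$. These misses contribute at most
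$$\sum_{l\le\ell}\ \sum_{j_1,\dots,j_l\in W}\mathbb P[j_1,\dots,j_l\in S]\ \ \mathbb P\big[\mathcal G\cap Z_{t(j_1,\dots,j_l)}\mid j_1,\dots,j_l\in S\big],$$
where lists that define no time in the phase are omitted.

Each entry of a list either repeats an earlier entry or costs a factor $\mu$. For fixed $l$, the first probabilities therefore sum to at most $(\ell+\mu|W|)^l\le(\ell+b)^\ell$. The whole expression is at most $\exp(C\ln^2b-cb^{1/6})\le1$. Sum over the phases. $\blacksquare$

**Lemma 6.** *Let $x$ follow (3) on the segment, from the initial condition of Section III-B for that segment. Then*
$$\mathbb E\Big|V/\mu-\sum_t\lambda_t(x)\Big|\le C\delta kq+Ce^{-cb}T'.$$

*Proof.* Put $y(t)=\mathbb EB(t)/\mu\in\mathcal X$. Since $I_t=1\{R_t\in S\}-B_{R_t}(t-1)$, we have $\mathbb EI_t=\mu\lambda_t(y)$. Write $\beta=B(t-1)/b$ and $\pi=\mathbb E\beta=y(t-1)/k$. Averaging one step of the server shows that $y$ follows (3) with error
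$$\xi_t=\mu^{-1}\,\mathbb E\big[I_t\,(e_t(\pi)-e_t(\beta))\big].$$

*The errors are small.* For a deterministic sign vector $s$,
$$\mu\|\xi_t\|_1=\mathbb E\big[I_t\langle s,e_t(\beta)-e_t(\pi)\rangle\big].$$
Coordinate $i$ of $e_t(\nu)$ equals $\nu(\succeq_t i)^d-\nu(\succ_t i)^d=\nu_i\,g_i(\nu)$, where
$$g_i(\nu)=\sum_{r=0}^{d-1}\nu(\succeq_t i)^r\,\nu(\succ_t i)^{d-1-r}\in[0,d].$$
Let $\eta$ be the maximum of $|\beta(U)-\pi(U)|$ over the upper sets $U$ of $\prec_t$. Then $|g_i(\beta)-g_i(\pi)|\le d^2\eta$, and so
$$\langle s,e_t(\beta)-e_t(\pi)\rangle\le d^2\eta+\sum_is_i\,g_i(\pi)(\beta_i-\pi_i).\tag{12}$$
For $r=0,\dots,b$, let $U_r$ be the smallest nonempty upper set with $\pi(U_r)\ge r/b$. The symbol $0$ ranks highest, and $\pi_i\le1/b$ for $i\ge1$. Hence $\eta\le2/b+\max_r|\beta(U_r)-\pi(U_r)|$.

Thus (12) is controlled by $b+2$ fixed linear statistics of $B(t-1)$. Their coefficient vectors are the indicators of the $U_r$ and $(s_ig_i(\pi)/d)_i$. Let $Z_t$ be the event that one of these statistics differs from its mean by more than $3b/L$. Restricting a mean to $\mathcal G$ changes it by at most one, so Lemma 4 and a union bound verify the hypothesis of Lemma 5.

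The left side of (12) is at most $C/L$ outside $Z_t$, and at most $2$ always. Lemma 2(a), Lemma 5 and (6) now give
$$\mu\,\Xi\le\frac CL\,\mathbb E[V1_{\mathcal G}]+Cq+2\mu T'e^{-cb},\qquad\text{so}\qquad \Xi\le\frac{Ckq}L+2T'e^{-cb}.$$

*The initial conditions are close.* Jensen's inequality gives $y_0(0)=\mathbb E(b-|S|)^+/\mu\ge x_0(0)$. Let $n'=\min(n,\lceil k\rceil)$ and $Y=|S\cap\{1,\dots,n'\}|$. Then
$$D_0=\sum_i(x_i(0)-y_i(0))^+\le\sum_{i=1}^{n'}(1-y_i(0))=\frac{\mathbb E(Y-b)^+}{\mu}\le\frac{3k}{\sqrt b}.$$
Lemma 3 yields $|\mathbb EV/\mu-\sum_t\lambda_t(x)|\le C\delta kq+Ce^{-cb}T'$.

*The miss count is concentrated.* Apply Lemma 4 with $X=V$ and $J=\emptyset$. On its exceptional event, use Cauchy–Schwarz and Lemma 2(a). On $\mathcal G^c$, use (6). We obtain $\mathbb E|V-\mathbb EV|\le Cbq/L+C\mu e^{-cb}T'$. Since $1/L\le\delta$, the lemma follows. $\blacksquare$

*Proof of Theorem 3.* Preload the server for the whole trace. Group the phases into segments of $L$ phases, the last possibly shorter. On each segment after the first, compare the server with a copy preloaded afresh for that segment. Compare the recursion with a restarted copy in the same way.

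By Lemma 2(b) and (6), restarting changes the server's miss count on the segment by at most $C\delta bL+\mu T'e^{-cb}$ in mean. By Lemma 3 with $\Xi=0$ and $D_0\le k$, it changes the fluid count by at most $C\delta kL$. There are at most $P/L$ restarts. Adding Lemma 6 over all segments gives, for the whole trace,
$$\mathbb E\Big|V/\mu-\sum_t\lambda_t\Big|\le C\delta kP+Ce^{-cb}T .$$
With $n'$ and $Y$ defined as above for the whole trace, we have $|\min(b,|S|)-\mu\min(k,n)|\le|Y-\mu n'|$. The right side has mean at most $\sqrt{b+1}$. Now (9), (5) and $\delta\le Cb^{-1/(6d+6)}$ give (4). $\blacksquare$

### B. Proofs of Theorems 1 and 2 and Proposition 1

*Theorem 1.* We may again take $b$ large. Let $x'$ be the fluid trajectory for size $k'=\lfloor k\rfloor$, and put $y=x'+(k-k')\mathbf 1_0\in\mathcal X$. This vector has the same miss amounts as $x'$. It follows the recursion for size $k$ with errors $\|\xi_t\|_1\le2d\lambda_t(y)/k$ and initial distance $D_0\le1$.

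The first claim of Lemma 3 gives $\Xi\le CP$, and the second gives $|\Phi(k)-\Phi(k')|\le C\delta kP$. Apply Theorem 3 to $M(\mu,b)$, and apply it with $\varepsilon/2$ to $M(1,k')$. Since $k'\ge b$ and $(1-\varepsilon/2)k'\ge(1-\varepsilon)k$, the triangle inequality and (5) give (1). $\blacksquare$

*Theorem 2.* Multiply (1) by $\mu_m$ and sum over the servers. In (a), every $k_m=b_m/\mu_m$ equals $K$, and (2) follows from $\mathrm{OPT}\le T$.

In (b), take $\varepsilon=1/2$ and use $\mathrm{OPT}(k/2)\le\mathbb EM(1,\lceil k/2\rceil)$. This gives $\limsup_T\Delta(k_m,b_m)/T=o(k_m^{1-\alpha})$. Finally, $\sum_m\mu_mk_m^{1-\alpha}=\bar K^{1-\alpha}$. $\blacksquare$

*Proposition 1.* A repeated request misses at its server exactly when at least $b$ of the distinct intervening items belong to $S$. Let $n_i^\pm$ count the misses on item $i$ in a single LRU cache of size $K_\pm$. By Chernoff's bound, $M(\mu,b)$ lies between $\sum_{i\in S}n_i^+$ and $\sum_{i\in S}n_i^-$, up to an error of mean at most $C\mu Te^{-cb}$.

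Since $K_\pm\ge h$, each item misses at most once per phase in these caches. Thus $n_i^\pm\le P$ and $\sum_in_i^\pm\le kP$. Each of the two sums has mean $\mu M(1,K_\pm)$ and variance at most $\mu kP^2=bP^2$. The bound follows from (5). For the last assertion, argue as in Theorem 2(b) with a fixed $\varepsilon$, and then let $\varepsilon\to0$. $\blacksquare$

### C. Proof of Theorem 4

(a) First let the lists have arbitrary lengths $n_A,n_B,n_X$, and let the cache have size $K$. Put $r=n_A+n_B-K$ and assume
$$0\le r\le n_A,\qquad n_A-2r\le n_X\le K-r.\tag{13}$$
Write $\mathsf a_i$ and $\mathsf x_i$ for the items of $\mathsf A$ and $\mathsf X$. FIFO behaves as follows.

1. After $\mathsf A\mathsf B$, the queue from head to tail is $\mathsf a_{r+1},\dots,\mathsf a_{n_A},\mathsf B$.
2. The block $\bar{\mathsf B}\bar{\mathsf A}$ hits the entire queue from tail to head, then misses on $\mathsf a_r,\dots,\mathsf a_1$.
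3. All of $\mathsf X$ misses. By (13), the $r+n_X$ evictions in steps 2 and 3 remove all of $\mathsf a_{r+1},\dots,\mathsf a_{n_A}$ and none of $\mathsf a_1,\dots,\mathsf a_r$.
4. The next $\mathsf A$ gives $r$ hits followed by $n_A-r$ misses.

At this point $\mathsf x_1$ has been followed by $K-1+n_X-n_B$ insertions. If $n_X\le n_B$, the final $\mathsf X$ consists of hits. Otherwise $\mathsf x_1$ misses. By induction, each $\mathsf x_i$ has then been followed by the same number of insertions when it is requested, and it also misses. The total number of misses is
$$2n_A+n_B+n_X+n_X\,1\{n_X>n_B\}.\tag{14}$$

CLOCK gives the same count. If its bits read $0\cdots01\cdots1$ from head to tail, a miss changes the queue exactly as FIFO does and preserves this pattern. The hits in step 2 also preserve the pattern, and they leave every bit set. The next miss clears all bits, and the following $K-1$ misses clear none. Since $r+n_X\le K$, the hits in step 4 touch only bits that are already set. The final block has either no hits or no misses.

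For a single cache of size $K\in[3u/2,2u]$, condition (13) holds and (14) equals $4u$, out of $7u$ requests.

For a server, the three lengths are independent $\mathrm{Bin}(u,1/N)$ variables, with mean $4b/7$ and variance between $2b/7$ and $4b/7$. Thus (13) holds for $K=b$ with probability tending to one. By symmetry, and since ties have vanishing probability, $\mathbb P[n_X>n_B]\to1/2$. The expected miss count is $(9/2+o(1))\,4b/7$, out of $4b$ expected requests.

(b) Repeat $\mathsf E\,\bar{\mathsf E}\,\sigma$ any number of times, with new items in each round and $|\mathsf E|=2u$. In the absence of hits, both policies evict a newly inserted item only after all items that were present at its insertion. So if a cache of size $K$ receives $n_E\ge K$ items of $\mathsf E$, it then holds the last $K$ of them.

The block $\bar{\mathsf E}$ therefore sets every bit and then misses $n_E-K$ times. The bit pattern is restored, and the analysis in (a) applies whatever happened in earlier rounds. Out of the $11u$ requests of a round, a single cache has $8u-K\le6.5u$ misses. The cluster has $(2+\frac14+\frac92+o(1))u=(6.75+o(1))u$ in expectation.

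(c) In the indexing problem, Alice holds $w\in\{0,1\}^{u/2}$ and sends one message to Bob, who holds $i$ and must output $w_i$ with probability at least $2/3$. This requires $\Omega(u)$ bits [19].

Let $\mathsf X$ consist of a public list $\mathsf X_0$ of $u/2$ items followed by the items $(j,w_j)$ for $j\le u/2$. Alice runs the algorithm on $\mathsf A\mathsf B\bar{\mathsf B}\bar{\mathsf A}\mathsf X\mathsf A$ and sends its memory. Bob appends the item $(i,1)$ and then $\mathsf X_0$.

For every $K\in[3u/2,2u]$, exactly $K-1$ insertions have followed $\mathsf x_1$ when Bob starts. All his requests therefore hit if $w_i=1$, and all miss if $w_i=0$. The two miss ratios do not depend on $K$ and differ by $(u/2+1)/(13u/2+1)>1/13$. The estimate thus determines $w_i$. $\blacksquare$

### D. Proof of Theorem 5

(a) There are $K/2$ *hot* items. Round $t$ requests a new *cold* item $z_t$ and then all hot items in a fixed order. At the request for $z_t$, rank $z_{t-1}$ lowest, the hot items next, and the other cold items highest. At hot requests, rank the hot items lowest.

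The single cache only ever replaces $z_{t-1}$ by $z_t$. After the first round it misses once per round.

In a server, the number of cold items never decreases unless it equals $b$. While below $b$, it increases whenever the server receives $z_t$ but not $z_{t-1}$. Almost surely it is eventually at least $b-1$ forever. From then on, a server that owns at least two hot items misses on every request. The cluster has at most $N$ hits per round of $K/2+1$ requests.

(b) Take $N$ divisible by three, and two disjoint lists $\mathsf A,\mathsf B$ of $2K/3$ items. An $\mathsf A$-round scans $\mathsf A$ 100 times, and a $\mathsf B$-round scans $\mathsf B$ 400 times. Rounds alternate.

During a round, call a cached item of the idle list *protected* if it was inserted no later than the first scan of the preceding round. Rank the protected items highest, the active list next, and the remaining items lowest. Within each class, use a fresh uniformly random order at each request.

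Each of the following two claims holds for the single cache with probability tending to one as $K\to\infty$. They use Chernoff's bound, the fact that a round has fewer than $300K$ requests, and $300\cdot0.7^{30}<1/100$.

*A round that starts with at most $K/30$ protected items has at most $0.7K$ misses and leaves at least $19K/30$ protected items for the next round.* Indeed, a full cache holds at least $0.3K$ items of the lowest class. Each eviction thus removes an active item with probability at most $0.7^{30}$, and at most $K/30$ evictions do so.

*A round that starts with at least $19K/30$ protected items has at least $K/4$ misses per scan and leaves at most $K/30$ protected items for the next round.* Each eviction removes a protected item with probability at most $(2/3)^{30}$, so at least $0.6K$ of them remain throughout. At most $0.4K$ active items are cached, which gives the bound on misses. At most $K/15$ evictions remove idle items, so more than $24K$ evictions after the first scan remove a uniformly chosen cached active item. While at least $K/30$ active items survive from the first scan, each of these evictions removes a survivor with probability at least $1/20$. Since $24K/20>2K/3$, fewer than $K/30$ survive.

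Fix a number $p$ of periods, each consisting of two rounds, and let $K\to\infty$. By the two claims, the single cache has expected miss ratio at least $0.3-o(1)$ if the trace starts with $\mathsf A$. It has at most $0.203+o(1)$ if the trace starts with $\mathsf B$.

A server of fixed size forgets which list came first. Given $S$ with $|S|>b$, run two copies over the stretch common to both traces. Every cached item has eviction probability at least $b^{-30}$. So, with probability bounded below in terms of $b$ and $|S|$, both copies spend three periods always evicting their last item in a fixed enumeration of $S$. After one period both hold the first $b-1$ items. After two their contents agree, and after three their protected sets agree too. They can then be kept identical.

The two expected miss counts given $S$ therefore differ by at most a constant that depends only on $b$ and $|S|$. This is trivially true when $|S|\le b$ as well. The difference is also at most $400p|S|$, and $\mathbb E|S|^2$ is bounded uniformly in $N$. For large $p$, the cluster's expected miss ratios on the two traces thus differ by at most $0.001$, for every $N$. Fix such a $p$ and take $N$ large. One of the two traces has a gap of at least $0.04$. $\blacksquare$
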